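# Nonparametric Bayes Classification on Unknown Manifolds: Near-Minimax Rates Without a Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study classification by a Dirichlet process mixture for the joint distribution of a label and its features. The kernels are ordinary isotropic Gaussians, while the features lie on an unknown manifold or other thin compact subset of $\mathbb R^D$. The truth is then singular with respect to every distribution in the model. We prove that the posterior of the classification function is nevertheless strongly consistent for every distribution of the data on such a set. With the fixed conjugate normal-gamma prior, it contracts at the minimax rate $n^{-1/(d+2)}$ for Lipschitz classification functions, up to a logarithm. Here $d$ is the unknown intrinsic dimension, and the rate is uniform over all feature distributions. The proof shows that singularity forces the posterior to quantize the features at exactly the optimal bandwidth. We extend the result to all orders of smoothness and obtain adaptation to unknown smoothness through a penalized Bayes factor. On the sphere, the correctly specified von Mises-Fisher mixture with the same prior on precisions is polynomially slower, and its version with a common precision can be inconsistent.

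*Key words and phrases.* Bayes factor; Classification; Dirichlet process mixture; Intrinsic dimension; Misspecification; Posterior contraction; Universal consistency.

## 1. Introduction

Let $X\in\mathbb R^D$ be a vector of features and $Y\in\mathbb Y=\{1,\dots,L\}$ a label. Model-based classification rests on learning the classification function $\eta(x)=(\Pr(Y=y\mid X=x))_{y\in\mathbb Y}$. A standard nonparametric Bayes strategy fits a Dirichlet process (DP) mixture to the joint distribution of $(X,Y)$ and reads off the conditional distribution ([11], [13], [6]). Its theory passes through the joint density. One assumes that this density exists and lies in the Kullback-Leibler (KL) support of the prior, shows that the posterior recovers it, and deduces a result for $\eta$ ([2], [6], [12]).

Features often lie on a set of lower dimension, and then there is no Lebesgue density. Bhattacharya and Dunson [2] met this difficulty with kernels that live on the manifold. They proved consistency when the manifold is known and the data have a positive continuous density on it. They also expected Euclidean Gaussian mixtures to perform poorly even in large samples, since these mixtures assign no mass to the manifold. There are other grounds for pessimism. The feature likelihood tends to dominate the clustering in joint models ([18]). For singular features its expected logarithm is unbounded over the model, so there is no KL projection to which the theory of misspecification in [7] could be applied.

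We show that, for classification, the singularity is an advantage. Take isotropic Gaussian kernels with the conjugate normal-gamma base measure, and Dirichlet class probabilities within components. Fix all hyperparameters. If the features lie on any compact submanifold of dimension $d<D$, then:

1. The posterior of the classification function is strongly consistent for *every* distribution of $(X,Y)$. This is an analogue of Stone's theorem [15].
2. For Lipschitz $\eta$ (in the Hellinger sense made precise below) it contracts at rate $n^{-1/(d+2)}\log n$, uniformly over all distributions of $X$. This is minimax up to the logarithm, although the prior uses neither the manifold, nor $d$, nor $n$.

The mechanism is as follows. On a thin set, subdividing a cluster raises the likelihood of its points by a constant factor each. A cluster of width $r$ holds about $nr^d$ points, and the gamma prior charges about $r^{-2}$ on the log scale for a kernel of that width. Subdivision therefore stops at $r\approx n^{-1/(d+2)}$, which is the optimal bandwidth for Lipschitz regression. We turn this balance into bounds that hold for every configuration of the features.

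Rates governed by intrinsic dimension are known for methods that model only $Y$ given $X$. Examples are support vector machines [5] and Gaussian processes, whose bandwidth prior uses $d$ in [21] and is estimated from the features in [17]. The closest work on mixtures is [1]. It gives rates for densities on a tube around an unknown manifold, provided the tube is not too thin, and leaves open the case of distributions on the manifold itself. We treat that case for the conditional distribution of a label. We know of no earlier rate for a joint Bayesian mixture with singular features. DP mixtures were linked to quantization in [8] by sending the kernel variance to zero by hand, whereas here the posterior selects the variance. Comparing partitions through local modifications is an idea we take from [10].

§2 gives the model and the main results. §3 treats Bayes factors and adaptation. §4 compares Gaussian and intrinsic kernels on the sphere, and §5 discusses limitations. All proofs are in the Appendix (§6).

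## 2. Nonparametric Bayes Classification

**2.1. Kernel mixture model.** The features take values in a compact set $\mathbb X\subset\{x\in\mathbb R^D:|x|\le A\}$. A number $r=2^{-j}$, $j\ge0$, is called dyadic, and an *$r$-cube* is a half-open cell of the grid $r\mathbb Z^D$. We use two assumptions, both on the set $\mathbb X$ alone.

**A1:** There is $d_0<D$ such that, for all dyadic $s\le r$, the part of $\mathbb X$ in any $r$-cube meets at most $A(r/s)^{d_0}$ $s$-cubes.

**A2:** For some $d>0$ and all dyadic $r$, the set $\mathbb X$ meets at most $Ar^{-d}$ $r$-cubes.

**A1** says that the Assouad dimension is below $D$. It implies **A2** for some $d$, after enlarging $A$. Both hold with $d_0=d$ for finite unions of compact $C^1$ submanifolds of dimension at most $d<D$.

REMARK 2.1. For any compact $\mathbb X\subset\mathbb R^D$, the set $\mathbb X\times\{0\}\subset\mathbb R^{D+1}$ satisfies **A1** and has the same exponent in **A2**. Hence our results apply to arbitrary bounded features once a zero coordinate is appended.

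Let $\phi(x;\mu,\kappa)$ be the $N(\mu,\kappa^{-1}I_D)$ density and $S_{L-1}$ the probability simplex. The model is

$$f_P(x,y)=\int\nu_y(x;\xi)\,\phi(x;\mu,\kappa)\,P(d\mu\,d\kappa\,d\xi),\qquad P\sim DP(\alpha\,G_b\otimes H).\tag{2.1}$$

It induces the feature density $g_P=\sum_yf_P(\cdot,y)$ and the classification function $p_P(x)=f_P(x,\cdot)/g_P(x)$. For constants $a,b,\tau>0$ and $\gamma\ge1$, the measure $G_b$ is given by

$$(b\kappa)^\gamma\sim\mathrm{Gam}(a,1),\qquad\mu\mid\kappa\sim N\big(0,(\tau b\kappa)^{-1}I_D\big).$$

We allow either of two response kernels.

**(C)** $\nu(x;\xi)=\xi\in S_{L-1}$, and $H$ is a Dirichlet distribution.

**(P)** $\nu_y(x;\xi)\propto\exp\{\xi_y(x)\}$, where the $\xi_y$ are polynomials of degree less than $\gamma$ whose coefficients are iid $N(0,1)$ under $H$.

The *conjugate model* is **(C)** with $\gamma=1$, so that $\kappa\sim\mathrm{Gam}(a,b)$. It is the product mixture of [2], mixed over precisions as in their Remark 2.1, with a Euclidean kernel. Kernel **(P)** with $\gamma=2$ is the multinomial logit kernel of [13].

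The data $(\mathbf x,\mathbf y)=(x_i,y_i)_{i\le n}$ are iid from a distribution on $\mathbb X\times\mathbb Y$ with feature marginal $P_X$ and classification function $\eta$. Expectation under the truth is $\mathbb E$. We write $\Pi_n$ for the posterior given $(\mathbf x,\mathbf y)$, and $\Pi_{\mathbf x}$, with expectation $E_{\mathbf x}$, for the posterior given $\mathbf x$ alone.

**2.2. The posterior partition.** Let $K$ be the number of occupied components, or clusters. Let $\sigma_i=\kappa^{-1/2}$ be the width of the component to which $x_i$ is allocated. Put

$$h=(b^\gamma/n)^{1/(2\gamma+d)},\qquad N=h^{-d},\qquad\text{so that}\qquad n/N=(b/h^2)^\gamma.\tag{2.2}$$

Fix $b_0\ge1$. Call $b$ *admissible* if $n^{-2}\le b\le b_0$ and $N\log n\le n$. Any fixed $b\le b_0$ is admissible for large $n$.

The positive constants $c,C$ may depend on $D,L,A,d,d_0,\alpha,a,\tau,\gamma,b_0,H$ and on the exponent $\beta$ below. They do not depend on $n$, $b$, the data or the truth. Further dependence is shown by a subscript.

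THEOREM 2.1. *Assume **A1**-**A2**. For all large $n$, all admissible $b$ and every $\mathbf x\in\mathbb X^n$:*

*(a) $\Pi_{\mathbf x}(K>Ck)\le n^{-k}$ for every $k\ge N$.*

*(b) $E_{\mathbf x}\sum_i\min(1,\sigma_i)^{2\beta}\le C(nh^{2\beta}+\log^2n)$ for $0<\beta\le\gamma$.*

*(c) With $\Pi_{\mathbf x}$-probability at least $1-C/n$, we have $|x_i-x_j|\le C\sigma_i\sqrt{\log n}$ whenever $i$ and $j$ share a cluster.*

Thus the posterior uses at most about $h^{-d}$ clusters, of typical width at most about $h$. The bound on $K$ is sharp.

COROLLARY 2.2. *Assume **A1**-**A2**, fix $b$, and suppose that $P_X$ gives mass at most $Ar^d$ to every $r$-cube. Then*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\,\Pi_{\mathbf x}\big(K\notin[N/t,tN]\big)=0.$$

In the conjugate model the number of clusters is then of exact order $n^{d/(d+2)}$, compared with $\log n$ under the prior.

**2.3. Consistency and rates.** In this subsection the prior is fixed. We measure the error both out of sample and in sample, by

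$$\Delta(P)=\int|p_P-\eta|^2\,dP_X+\frac1n\sum_{i=1}^n|p_P(x_i)-\eta(x_i)|^2.$$

THEOREM 2.3. *Under **A1**, for every distribution of $(X,Y)$ on $\mathbb X\times\mathbb Y$ and every $\epsilon>0$, we have $\Pi_n(\Delta>\epsilon)\to0$ almost surely.*

For rates, define the class $\mathcal H(\beta,\Lambda)$ according to the response kernel.

- Under **(C)**, require $0<\beta\le1$ and $|\sqrt{\eta(x)}-\sqrt{\eta(z)}|\le\Lambda|x-z|^\beta$ on $\mathbb X$, with roots taken coordinatewise. Every $\beta$-Hölder $\eta$ bounded away from zero is in such a class, and zeros are also allowed.
- Under **(P)**, require $0<\beta\le\gamma$ and $\eta_y\propto e^{u_y}$, where each $u_y:\mathbb R^D\to\mathbb R$ has $\beta$-Hölder norm at most $\Lambda$.

THEOREM 2.4. *Assume **A1**-**A2** and let $\epsilon_n=n^{-\beta/(2\gamma+d)}(\log n)^{(1+\beta)/2}$. For all large $n$,*
$$\sup_{P_X}\ \sup_{\eta\in\mathcal H(\beta,\Lambda)}\mathbb E\,\Pi_n\big(\Delta>C_{\Lambda,b}\,\epsilon_n^2\big)\le8e^{-N},$$
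*where the first supremum is over all probability measures on $\mathbb X$. In particular, the conjugate model contracts at rate $n^{-1/(d+2)}\log n$ over $\mathcal H(1,\Lambda)$.*

For $\beta=\gamma$ the power of $n$ cannot be improved by any procedure, even when $X$ is uniform on a known $d$-dimensional cube ([16], [20]).

COROLLARY 2.5. *Let $\bar p$ be the posterior mean of $p_P$, and classify $x$ by $\arg\max_y\bar p_y(x)$.*

*(a) In the setting of Theorem 2.3, the misclassification probability converges almost surely to the Bayes risk.*

*(b) In the setting of Theorem 2.4, $\mathbb E\int|\bar p-\eta|^2dP_X=O(\epsilon_n^2)$, and the expected excess misclassification probability is $O(\epsilon_n)$.*

*(c) If also $\eta_y\ge\delta_0>0$ for all $y$, then (b) holds for the predictive probabilities $\hat p_y(x)=\Pr(y_{n+1}=y\mid x_{n+1}=x,\mathbf x,\mathbf y)$.*

## 3. Bayes Factors and Adaptation

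**3.1. Growth of the Bayes factor.** The test of independence in [2] gives $X$ the same marginal prior under both hypotheses. For model (2.1) its Bayes factor is

$$BF_b=m_b(\mathbf y\mid\mathbf x)/m_0(\mathbf y).$$

Here $m_b(\mathbf y\mid\mathbf x)$ is the conditional marginal likelihood of the labels, and $m_0$ is a Dirichlet-multinomial probability. Theorem 3.1 of [2] gives exponential growth at dependent densities in the KL support. For our model no support condition is needed, and the exponent can be identified.

THEOREM 3.1. *Under **A1**, for fixed $b$ and every distribution on $\mathbb X\times\mathbb Y$, $n^{-1}\log BF_b$ converges almost surely to the mutual information between $X$ and $Y$.*

**3.2. Unknown smoothness.** By (2.2), the hyperparameter $b$ acts as a bandwidth control. We let the labels choose it. Let $\mathcal B_n$ be the set of dyadic numbers in $[n^{-2},1]$. Write $\Pi_n^b$ and $E_n^b$ for the posterior and its expectation at a given $b$. Define

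$$\Pi_n^*(\cdot)=\frac{\sum_{b\in\mathcal B_n}BF_b\,E_n^b[n^{-K}\mathbf 1(\cdot)]}{\sum_{b\in\mathcal B_n}BF_b\,E_n^b[n^{-K}]}.\tag{3.1}$$

The values of $b$ are weighted by penalized Bayes factors rather than joint marginal likelihoods, so (3.1) is a modified posterior. For the partition, the factor $n^{-K}$ amounts to replacing $\alpha$ by $\alpha/n$.

THEOREM 3.2. *Assume **A1**-**A2** with $d\ge1$. For each class $\mathcal H(\beta,\Lambda)$ of §2.3,*
$$\sup_{P_X}\ \sup_{\eta\in\mathcal H(\beta,\Lambda)}\mathbb E\,\Pi_n^*\Big(\Delta>C_\Lambda\,n^{-2\beta/(2\beta+d)}(\log n)^{1+\beta}\Big)\to0.$$

With kernel **(P)**, one procedure is therefore near-minimax for all $\beta\le\gamma$, all dimensions and all feature distributions.

## 4. Application to the Unit Sphere $S^d$

The sphere $S^d\subset\mathbb R^{d+1}$ satisfies **A1**-**A2**. The conjugate Gaussian model thus has rate $n^{-1/(d+2)}\log n$ for every distribution of normalized features. Now replace $\phi$ by the von Mises-Fisher kernel

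$$\mathrm{vMF}(x;\mu,\kappa)=c(\kappa)\exp\{-\kappa(1-x'\mu)\},$$

a density with respect to the uniform probability $\lambda_1$ on $S^d$. Keep the response kernel **(C)** and the gamma prior on precisions.

THEOREM 4.1. *Let $L=2$, $P_X=\lambda_1$, and $P\sim DP(\alpha\,\lambda_1\otimes\mathrm{Gam}(a,b)\otimes H)$ with vMF kernels. For each $s\in(\frac1{d+4},\frac12)$ there are $c_s>0$ and functions $\eta_n\in\mathcal H(1,2)$, with coordinates in $[\frac14,\frac34]$, such that under $\eta_n$*
$$\mathbb E\,\Pi_n\big(\|p_P-\eta_n\|_{L^2(\lambda_1)}\le c_sn^{-s}\big)\to0.$$

Taking $s<1/(d+2)$ shows that the correctly specified mixture is polynomially slower than the singular one on the same data. The likelihood of the features no longer rewards narrow kernels, so the labels must pay their whole prior cost. Suboptimal upper bounds for location-scale density estimation appear in [3].

The main model of [2] has one precision common to all components. It is not universally consistent.

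PROPOSITION 4.2. *Let $d\ge3$. Use vMF kernels with $P\sim DP(\alpha\,\lambda_1\otimes H)$ and an independent common precision $\kappa\sim\mathrm{Gam}(a,b)$. Let $P_X=0.9\,\delta_{x_*}+0.1\,\lambda_1$ for some $x_*\in S^d$. Then, whatever $\eta$ is, conditionally on $x_{n+1}\ne x_*$ the predictive vector $\hat p(x_{n+1})$ converges in probability to the mean of $H$.*

This $P_X$ has no density, so there is no conflict with the theorems of [2]. It is covered by Theorems 2.3-2.4 and Corollary 2.5.

## 5. Discussion

A joint mixture can learn a classification function at a nearly optimal rate while staying at maximal total variation distance from the true joint distribution. On a thin set the features determine a partition of the right resolution, and the labels only have to supply local class probabilities.

The results have limitations. We do not know whether the logarithms are necessary, and our constants grow rapidly with $D$. The proof uses isotropy of the kernels and says nothing about full or diagonal covariance matrices. Adaptation to smoothness is proved only for the modified posterior (3.1). Finally, Theorem 3.1 does not assert that the Bayes factor tends to zero under independence.

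## 6. Appendix

Throughout, $n$ is large and $n^{-2}\le b\le b_0$. Hence $N\ge N_0:=(n/b_0^\gamma)^{d/(2\gamma+d)}\ge n^c$.

We use standard facts about the DP ([9]; [4], Chapters 4-5). Let $P\sim DP(\alpha G)$, and let $\psi_i\ge0$ for $i$ in a set $I$ of size $T$. Then

$$\alpha^{(T)}E\prod_{i\in I}\int\psi_i\,dP=\sum_\pi\prod_{B\in\pi}\alpha(|B|-1)!\int\prod_{i\in B}\psi_i\,dG,\tag{6.1}$$

where $\alpha^{(T)}$ is the rising factorial and $\pi$ ranges over partitions of $I$.

Under $\Pi_{\mathbf x}$, the partition $\pi$ of $[n]=\{1,\dots,n\}$ and the cluster parameters $\theta_B=(\mu_B,\kappa_B)$ have law proportional to

$$\prod_{B\in\pi}\Big\{\alpha(|B|-1)!\prod_{i\in B}\phi(x_i;\theta_B)\,G_b(d\theta_B)\Big\}.\tag{6.2}$$

Given these, the $\xi_B$ are iid $H$. Moreover $P=\sum_Bw_B\delta_{(\theta_B,\xi_B)}+w_0P'$, where the weights are Dirichlet with parameters $((|B|)_B,\alpha)$ and $P'$ is an independent draw from the prior.

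Write $B(i)$ for the block containing $i$, and put
$$M(B)=\int\prod_{i\in B}\phi(x_i;\theta)\,G_b(d\theta),\qquad W(\pi)=\prod_{B\in\pi}\alpha(|B|-1)!\,M(B).$$
Let $Z(I)$ be the sum of $W$ over the partitions of $I$.

**6.1. Proof of Theorem 2.1.** We need two lemmas.

LEMMA 6.1. *Let $B$ be a block of size $m$ with centroid $\bar x_B$.*

*(a) If its points lie in one $s$-cube, then $M(B)\ge c_0^ms^{-Dm}\exp\{-C[(b/s^2)^\gamma+\log n]\}$, where $c_0$ depends only on $D$.*

*(b) Given $\pi$, the $\kappa_B$ are independent under $\Pi_{\mathbf x}$. The variable $(b\kappa_B)^\gamma$ is stochastically smaller than $\mathrm{Gam}(a+mD/2,1)$, and $E_{\mathbf x}[\kappa_B\sum_{i\in B}|x_i-\bar x_B|^2\mid\pi]\le Cm$.*

*(c) For $\zeta>0$, $i\in[n]$ and $I\subset[n]$,*
$$\Pi_{\mathbf x}\{\phi(x_i;\theta_{B(i)})<\zeta\}\le n^C\zeta,\qquad\Pi_{\mathbf x}\{g_P(x_j)<\zeta\ \forall j\in I\}\le(n^C\zeta)^{|I|}.$$

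PROOF. (a) Restrict to $\kappa\in[s^{-2},2s^{-2}]$ and to $\mu$ within $s$ of a fixed point of the block. Then $\phi(x_i;\theta)\ge c_0s^{-D}$ for all $i\in B$. With $u=b/s^2\ge n^{-2}$, the $G_b$-mass of this set is at least $c\,u^{a\gamma}e^{-(2u)^\gamma}\,b^{D/2}e^{-Cu}$. Now use $u\le1+u^\gamma$.

(b) After integrating out $\mu$, the density of $\kappa_B$ is proportional to
$$\kappa^{a\gamma+mD/2-1}\exp\{-(b\kappa)^\gamma-\kappa S/2\},$$
where $S\ge\sum_{i\in B}|x_i-\bar x_B|^2$ does not depend on $\kappa$. Deleting the decreasing factor $e^{-\kappa S/2}$ makes $\kappa$ stochastically larger and makes $(b\kappa)^\gamma$ a $\mathrm{Gam}(a+mD/(2\gamma),1)$ variable. Integration by parts gives $E[\gamma(b\kappa_B)^\gamma+\kappa_BS/2]=a\gamma+mD/2$.

(c) By the Pólya urn formula and (a) with $s=1$, the predictive density at $x_i$ given any other features is at least $\alpha M(\{i\})/(\alpha+n)\ge n^{-C}$. The marginal likelihoods therefore satisfy $m(\mathbf x)\ge n^{-C|I|}m(\mathbf x_{I^c})$. In Bayes' formula the numerator of the second probability is at most $\zeta^{|I|}m(\mathbf x_{I^c})$. The first is bounded in the same way with $I=\{i\}$. $\square$

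The next lemma is the main step. Call a block *$r$-wide* if $\kappa_B\le r^{-2}$. Let $K_r$ be the number of such blocks and $T_r$ the number of observations in them.

LEMMA 6.2. *Under **A1**-**A2**, for every dyadic $r$ and $\lambda\ge1$,*
$$E_{\mathbf x}\big[\lambda^{K_r}e^{T_r}\big]\le\exp\{C\lambda+C\Phi(r)\},\qquad\Phi(r)=r^{-d}\big[(b/r^2)^\gamma+\log n\big].$$

PROOF. For $I\subset[n]$ let $U(I)$ be defined like $Z(I)$, with $\lambda\alpha$ in place of $\alpha$ and with all integrals restricted to $\kappa\le r^{-2}$. Summing (6.2) over the set $I$ of observations in $r$-wide blocks gives

$$Z([n])\,E_{\mathbf x}\big[\lambda^{K_r}e^{T_r}\big]\le\sum_Ie^{|I|}U(I)Z(I^c).\tag{6.3}$$

Fix $I$ of size $T$. For each $r$-cube $Q$ let $T_Q=\#\{i\in I:x_i\in Q\}$, with the convention $0^0=1$.

*Upper bound for $U(I)$.* By (6.1), $U(I)=(\lambda\alpha)^{(T)}E\prod_{i\in I}\tilde g(x_i)$, where $\tilde g=\int_{\kappa\le r^{-2}}\phi\,d\tilde P$ and $\tilde P\sim DP(\lambda\alpha G_b)$.

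Consider a univariate normal density with precision at most $r^{-2}$. Its upper Riemann sum of mesh $r$ exceeds its integral by at most $r$ times its total variation, so it is at most 2. Taking products over coordinates and mixing gives $\sum_Q\sup_Q\tilde g\le(2/r)^D$. The maximum of $\prod_Qt_Q^{T_Q}$ over $t_Q\ge0$ with $\sum_Qt_Q\le1$ is $\prod_Q(T_Q/T)^{T_Q}$. Hence
$$\prod_{i\in I}\tilde g(x_i)\le(2/r)^{DT}\prod_Q(T_Q/T)^{T_Q}.$$
The identity $\sum_jz^{(j)}2^{-j}/j!=2^z$ gives $z^{(T)}\le2^{z+T}T^T$. Therefore

$$U(I)\le2^{\lambda\alpha}\,2^{(D+1)T}r^{-DT}\prod_QT_Q^{T_Q}.\tag{6.4}$$

*A better partition of $I$.* Let $s=r/\omega$, where $\omega$ is a power of two to be chosen. Let $\pi_I$ partition $I$ according to $s$-cubes. By **A2** it has at most $J=\lfloor As^{-d}\rfloor$ blocks. By **A1** at most $A\omega^{d_0}$ of them lie in any $Q$. Convexity of $u\log u$ gives
$$\prod_{B\text{ in }Q}|B|^{|B|}\ge\big(T_Q/(A\omega^{d_0})\big)^{T_Q}.$$
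Using $(m-1)!\ge m^me^{-2m}$ and Lemma 6.1(a), we obtain

$$W(\pi_I)\ge e^{-C_\omega\Phi(r)}\Big(\frac{c_0\,\omega^{D-d_0}}{Ae^2}\Big)^Tr^{-DT}\prod_QT_Q^{T_Q}.\tag{6.5}$$

Since $d_0<D$, we can fix $\omega$ with $c_0\omega^{D-d_0}\ge Ae^32^{D+1}$. Then (6.4) and (6.5) give $e^TU(I)\le2^{\lambda\alpha}e^{C\Phi(r)}W(\pi_I)$.

*Counting.* The sum $\sum_IW(\pi_I)Z(I^c)$ adds up $W(\pi_I\cup\pi')$ over all $I$ and all partitions $\pi'$ of $I^c$. A given partition of $[n]$ occurs at most $(n+1)^J$ times, because $I$ must be a union of at most $J$ of its blocks. The sum is thus at most $(n+1)^JZ([n])\le e^{C\Phi(r)}Z([n])$. Substituting in (6.3) proves the lemma. $\square$

PROOF OF THEOREM 2.1. (a) Call $B$ *regular* if $(b\kappa_B)^\gamma\le(2a+D)|B|$, and let $K'$ count the regular blocks. By Lemma 6.1(b) and Markov's inequality, given $\pi$ the blocks are independently regular, each with probability at least $1/2$. Hence $\Pi_{\mathbf x}(K>2j)\le2\Pi_{\mathbf x}(K'>j)$, and it suffices to bound $K'$.

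Let $r_0$ be the largest dyadic number with $(b/r_0^2)^\gamma\ge\log n$. Then $(b/r_0^2)^\gamma\le4^\gamma\log n$. Admissibility and (2.2) give $r_0\ge h/2$, so $\Phi(r_0)\le CN\log n$. Apply Lemma 6.2 with $\lambda=N\ge n^c$. It gives $K_{r_0}\le Ck$ outside an event of probability $n^{-2k}$.

For each dyadic $r\in[h/2,r_0]$, Lemma 6.2 with $\lambda=1$ gives
$$T_r\le2k\log n+Cr^{-d}(b/r^2)^\gamma$$
outside an event of probability $n^{-2k}$. A regular block with width in $[r,2r)$ has at least $c(b/r^2)^\gamma$ points. The number of such blocks is then at most $Ck(r/r_0)^{2\gamma}+Cr^{-d}$, and these bounds sum over $r$ to at most $Ck$.

A regular block of width below $h$ has at least $cn/N$ points, so there are at most $CN$ of them. The total failure probability is at most $C(\log n)n^{-2k}\le n^{-k}$.

(b) Lemma 6.2 and Jensen's inequality give $E_{\mathbf x}T_r\le C\Phi(r)$. Also
$$\sum_i\min(1,\sigma_i)^{2\beta}\le n(2h)^{2\beta}+\sum_{r\ge h\text{ dyadic}}(2r)^{2\beta}T_r.$$
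Since $\beta\le\gamma$, we have $\sum_{r\ge h}r^{2\beta-d}(b/r^2)^\gamma\le Cnh^{2\beta}$. The remaining sum $\log n\sum_{r\ge h}r^{2\beta-d}$ is at most $Ch^{2\beta}N\log n\le Cnh^{2\beta}$ if $2\beta<d$, and at most $C\log^2n$ otherwise.

(c) By Lemma 6.1(b), $E_{\mathbf x}\sum_B(b\kappa_B)^\gamma\le Cn$. So all $\kappa_B\le n^4$ with probability at least $1-C/n$. By Lemma 6.1(c), all $\phi(x_i;\theta_{B(i)})\ge n^{-C}$ with probability at least $1-1/n$. On both events $\kappa_{B(i)}|x_i-\mu_{B(i)}|^2\le C\log n$ for every $i$. $\square$

**6.2. Proof of Corollary 2.2.** The upper bound is Theorem 2.1(a). For the lower bound, apply Theorem 2.1(b) with $\beta=\gamma$, together with Lemma 6.1(b). They show that the expected number of $i$ with $\sigma_i>th$ or $|x_i-\bar x_{B(i)}|>t\sigma_i$ is at most $Cn/t^2$. With probability at least $1-C/t^2$, half the points therefore lie within $t^2h$ of the $K$ centroids.

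Take the dyadic $r\in(h/2,h]$. By Chernoff's inequality and a union bound, with probability tending to one every $r$-cube holds at most $Cnh^d$ points. On both events $n/2\le CKt^{2d}nh^d$, that is, $K\ge ct^{-2d}N$. $\square$

**6.3. Proofs of Theorems 2.3 and 2.4.** We regard $\Pi_{\mathbf x}$ as a prior for the labels and use the evidence-and-test scheme of [4], Chapter 8. Extend $\Pi_{\mathbf x}$ to labels by drawing $y_i\sim\nu(x_i;\xi_{B(i)})$ independently. Given only $(\mathbf x,P)$, these labels are independent with laws $p_P(x_i)$. Also $\Pi_n=\Pi_{\mathbf x}(\cdot\mid\mathbf y)$. Put

$$\eta^n(\mathbf y)=\prod_i\eta_{y_i}(x_i),\qquad\tilde m_b=E_{\mathbf x}\Big[n^{-K}\prod_i\nu_{y_i}(x_i;\xi_{B(i)})\Big]\le m_b(\mathbf y\mid\mathbf x).$$

LEMMA 6.3. *Assume **A1**-**A2**. Let $b$ be admissible, $0<\beta\le\gamma$, $\delta\in[n^{-2},1]$, $\Lambda\ge1$, and let $\chi\ge0$ be measurable on $\mathbb X$. Suppose that for each $z\in\mathbb X$ there is a set $\Xi_z$ with $H(\Xi_z)\ge n^{-\Lambda}$ such that, for all $\xi\in\Xi_z$ and $x\in\mathbb X$,*
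$$\min_y\nu_y(x;\xi)\ge\delta,\qquad\big|\sqrt{\eta(x)}-\sqrt{\nu(x;\xi)}\big|^2\le\chi(x)+\Lambda|x-z|^{2\beta}.$$
*Then $\tilde m_b\ge e^{-R}\eta^n(\mathbf y)$ with true probability at least $1-e^{-N}$, where $C_\Lambda\ge1$ and*
$$R=n\log(e/\delta)\big\{C\,\mathbb E\chi(X)+C_\Lambda h^{2\beta}\log^\beta n\big\}+C_\Lambda N\log n.$$

PROOF. We may assume $\chi\le2$. Let $t=1/\log(e/\delta)$. We use the following inequality, of the type found in [19]: for $u,v\in S_{L-1}$ with $\min_yv_y\ge\delta$,

$$\sum_yu_y(u_y/v_y)^t\le1+11\,|\sqrt u-\sqrt v|^2.\tag{6.6}$$

To prove it, let $F(z)=z^{1+t}-1-(1+t)(z-1)$. For $0\le z\le4$, the bound $z^t\le1+t(z-1)$ gives $F(z)\le(z-1)^2\le9(\sqrt z-1)^2$. For $4<z\le1/\delta$, we have $F(z)\le ez\le4e(\sqrt z-1)^2$. Put $z=u_y/v_y$, multiply by $v_y$ and sum.

Let $z_B$ be the point of $B$ with the smallest index. By Theorem 2.1, with $\Pi_{\mathbf x}$-probability at least $1/2$,
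$$K\le CN\quad\text{and}\quad\sum_i|x_i-z_{B(i)}|^{2\beta}\le\Gamma:=C(nh^{2\beta}+\log^2n)\log^\beta n.$$
Let $\mathcal E$ be the event that this holds and that $\xi_B\in\Xi_{z_B}$ for all $B$. The $\xi_B$ are iid $H$ given $\pi$, so $\Pi_{\mathbf x}(\mathcal E)\ge n^{-C\Lambda N}/2$. Consequently
$$\tilde m_b\ge n^{-C_\Lambda N}E_{\mathbf x}\Big[\prod_i\nu_{y_i}(x_i;\xi_{B(i)})\,\Big|\,\mathcal E\Big].$$
Jensen's inequality for $z\mapsto z^{-t}$, followed by (6.6), gives
$$\mathbb E\big[(\eta^n(\mathbf y)/\tilde m_b)^t\mid\mathbf x\big]\le n^{tC_\Lambda N}\exp\Big\{11\sum_i\chi(x_i)+11\Lambda\Gamma\Big\}.$$
Since $\chi\le2$, we have $\mathbb Ee^{11\chi(X)}\le\exp\{C\,\mathbb E\chi(X)\}$. Markov's inequality proves the claim with exponent
$$t^{-1}\{N+Cn\,\mathbb E\chi(X)+11\Lambda\Gamma\}+C_\Lambda N\log n.$$
This is at most $R$, because $t^{-1}\le3\log n$ and $\log^{2+\beta}n\le N$. $\square$

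LEMMA 6.4. *Let $k$ be an integer in $[N_0,n]$. There is a test $\psi(\mathbf x,\mathbf y)\in\{0,1\}$, not depending on $b$, such that $\mathbb E\psi\le2n^{-k}$ and, for all $\mathbf x\in\mathbb X^n$ and $b\in[n^{-2},b_0]$,*
$$\Pi_{\mathbf x}\big(K\le k,\ \Delta>Ck\log n/n,\ \psi=0\big)\le4n^{-k}.$$

PROOF. *A sieve.* Consider the following conditions on $P$, where $\zeta=n^{-c_2}$.

1. $\int(\kappa^D+|\xi|^2)\,dP\le n^{c_1}$.
2. Fewer than $k$ indices $i$ have $g_P(x_i)<3\zeta$.
3. Some set of at most $Ck$ atoms has mass at least $1-n^{-c_3}$.

By Jensen's inequality and Lemma 6.1(b), the $n$th moment of the integral in (1) under $\Pi_{\mathbf x}$ is at most $n^{Cn}$. So (1) fails with probability at most $n^{-n}$ if $c_1$ is large. By Lemma 6.1(c), (2) fails with probability at most $n^k(3n^C\zeta)^k\le n^{-k}$ if $c_2$ is large.

For (3) we truncate the stick-breaking representation as in [14]. The mass of $P'$ beyond its first $j$ sticks is $e^{-S}$ with $S\sim\mathrm{Gam}(j,\alpha)$. It exceeds $n^{-c_3}$ with probability at most

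$$(e\alpha c_3\log n/j)^j.\tag{6.7}$$

For any fixed $c_3$, this is at most $n^{-k}$ when $j$ is a large multiple of $k\ge n^c$. Thus the event that $K\le k$ and one of (1)-(3) fails has $\Pi_{\mathbf x}$-probability at most $3n^{-k}$.

*A net.* Let $P$ satisfy (1)-(3). Since $\phi\le\kappa^{D/2}$, Cauchy-Schwarz shows that a part of $P$ with mass $w$ contributes at most $(wn^{c_1})^{1/2}$ to $g_P$. Discard the atoms outside the set in (3), and those with $\kappa^D+|\xi|^2>n^{c_1+c_3}$. Their mass is at most $2n^{-c_3}$, so for large $c_3$ the error is at most $\zeta/(3n)$. Discard also the atoms with $\sup_{\mathbb X}\phi\le\zeta/(3n)$.

At most $Ck$ atoms remain, and for each of them $\kappa$, $\kappa^{-1}$, $|\mu|$ and $|\xi|$ are at most $n^C$. On this range $w\nu_y\phi$ is $n^C$-Lipschitz in $(w,\mu,\kappa,\xi)$, uniformly on $\mathbb X$. Rounding the parameters gives a nonrandom family $\mathcal N$ of nonnegative functions with $\log|\mathcal N|\le Ck\log n$. Each $P$ in the sieve has an $f'\in\mathcal N$ with
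$$\sup_{x\in\mathbb X}\sum_y|f_P(x,y)-f'(x,y)|\le\zeta/n.$$

For $f'\in\mathcal N$ put $g'=\sum_yf'(\cdot,y)$ and $\Omega=\{g'<2\zeta\}$. Let $p'=f'/g'$ off $\Omega$, and define
$$u=(p'-\eta)\mathbf 1_{\Omega^c},\qquad v=|u|^2+\mathbf 1_\Omega\in[0,2],\qquad V=\sum_i|u(x_i)|^2.$$
If $f'$ approximates $P$, then $|p_P-p'|\le1/n$ off $\Omega$, and $g_P<3\zeta$ on $\Omega$. Hence

$$|p_P-\eta|^2\le2v+2n^{-2},\qquad V\ge\sum_iv(x_i)-k.\tag{6.8}$$

*The test.* Let $\rho=16(\log|\mathcal N|+k\log n)$, and let $e_y$ be the $y$th unit vector. Set $\psi=1$ if, for some $f'\in\mathcal N$, either

- $n\,\mathbb Ev(X)\ge4\rho$ and $\sum_iv(x_i)<2\rho$, or
- $V\ge\rho$ and $\sum_i\langle u(x_i),e_{y_i}-\eta(x_i)\rangle\ge V/2$.

By Chernoff's inequality, the first event has true probability at most $e^{-\rho/4}$. In the second, the $i$th summand has range at most $\sqrt2|u(x_i)|$. For independent labels, Hoeffding's inequality therefore bounds the probability of a one-sided deviation $z$ of the sum by $e^{-z^2/V}$. So the second event also has true probability at most $e^{-\rho/4}$, and $\mathbb E\psi\le2|\mathcal N|e^{-\rho/4}\le2n^{-k}$.

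Now fix $\mathbf x$ at which the first event occurs for no $f'$, since otherwise $\psi=1$. Let $P$ be in the sieve with $n\Delta(P)>13\rho$, and let $f'$ approximate it. If $\sum_iv(x_i)<2\rho$, then $n\,\mathbb Ev<4\rho$, and (6.8) gives $n\Delta\le12\rho+4/n$, a contradiction. Hence $V\ge2\rho-k\ge\rho$.

For labels drawn from $p_P$, the sum in the second event has mean at least $V-2\ge3V/4$. It falls below $V/2$ with probability at most $e^{-V/16}\le n^{-k}$. Integrating over $P$ and adding the sieve bound finishes the proof. $\square$

*Combining the lemmas.* Take $R$ from Lemma 6.3. Let $C_1\ge1$ be the constant in Theorem 2.1(a), and put $k=\lceil2C_1R/\log n\rceil$. Then $\Pi_{\mathbf x}(K>k)\le e^{-2R}$ and $n^{-k}\le e^{-2R}$.

On the event of Lemma 6.3, Bayes' formula gives $\eta^n(\mathbf y)\Pi_n(\cdot)\le e^R\,\Pi_{\mathbf x}(\cdot\,,\mathbf y)$. Sum this over the $\mathbf y$ in that event with $\psi=0$, and use Lemma 6.4. The result is

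$$\mathbb E\,\Pi_n(\Delta>CR/n)\le e^{-N}+2e^{-2R}+5e^{-R}\le8e^{-N},\tag{6.9}$$

with $C$ independent of $\Lambda$ and $\delta$. If $k>n$, then (6.9) holds trivially because $\Delta\le4$.

PROOF OF THEOREM 2.3. Fix $\delta\in(0,1/(2L))$. Lipschitz functions are dense in $L^1(P_X)$. After projecting onto the simplex, we obtain a Lipschitz $\tilde\eta:\mathbb X\to S_{L-1}$ with $\mathbb E|\eta-\tilde\eta|_1\le L\delta$. Put
$$q_y=(1-2L\delta)\tilde\eta_y+2\delta,\qquad\Xi_z=\{\xi:\sup_{x\in\mathbb X}|\nu(x;\xi)-q(z)|_1\le\delta\}.$$
For both response kernels $\inf_zH(\Xi_z)>0$.

Since $|\sqrt u-\sqrt v|^2\le|u-v|_1$, Lemma 6.3 applies with $\beta=1/2$, $\chi=|\eta-q|_1+\delta$ and some fixed $\Lambda$. Here $\mathbb E\chi\le6L\delta$, so

$$R\le Cn\delta\log(e/\delta)+o(n).\tag{6.10}$$

For small $\delta$, (6.9) gives $\mathbb E\,\Pi_n(\Delta>\epsilon)\le8e^{-N}$ for all large $n$. These bounds are summable, which gives almost sure convergence. $\square$

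PROOF OF THEOREM 2.4. Under **(C)** take
$$\Xi_z=\{(1-1/n)\eta(z)+v/n:\ v\in S_{L-1},\ \min_yv_y\ge1/(2L)\}.$$
This set has volume $cn^{1-L}$, and the Dirichlet density on it is at least $n^{-C}$. Its elements have coordinates at least $1/(2Ln)$ and satisfy $|\sqrt{\eta(z)}-\sqrt\xi|^2\le2/n$.

Under **(P)**, consider the Taylor polynomials at $z$ of the $u_y$, of degree $\lceil\beta\rceil-1<\gamma$. Their coefficients are bounded by $C_\Lambda$. Let $\Xi_z$ consist of the coefficient vectors within $1/n$ of them. Then $H(\Xi_z)\ge n^{-C_\Lambda}$, and $\nu_y\ge c_\Lambda$ on $\Xi_z$. The square root of the softmax map is Lipschitz, so
$$|\sqrt{\eta(x)}-\sqrt{\nu(x;\xi)}|^2\le C_\Lambda(n^{-2}+|x-z|^{2\beta}).$$

In both cases Lemma 6.3 applies with $\delta=n^{-2}$, $\chi=C_\Lambda/n$ and an enlarged $\Lambda$. For every admissible $b$ it gives

$$R\le C_\Lambda\big(nh^{2\beta}\log^{1+\beta}n+N\log n\big).\tag{6.11}$$

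For fixed $b$ we have $N=nh^{2\gamma}/b^\gamma\le C_bnh^{2\beta}$. Hence $R\le C_{\Lambda,b}\,n\epsilon_n^2$, and (6.9) completes the proof. $\square$

**6.4. Proof of Corollary 2.5.** By Jensen's inequality, $\int|\bar p-\eta|^2dP_X$ is at most the posterior mean of $\Delta$, and $\Delta\le4$. The excess misclassification probability is at most $\sqrt2\int|\bar p-\eta|\,dP_X$. This proves (a) and (b).

For (c), let $\Delta_y$ be the posterior mean of $|p_P(x_{n+1})-\eta(x_{n+1})|^2$ given $\mathbf x,\mathbf y,x_{n+1}$ and $y_{n+1}=y$. Jensen's inequality gives
$$|\hat p(x_{n+1})-\eta(x_{n+1})|^2\le\sum_y\hat p_y(x_{n+1})\Delta_y\le\delta_0^{-1}\sum_y\eta_y(x_{n+1})\Delta_y.$$
By exchangeability, the expectation of the last sum equals the expected posterior mean of the in-sample part of $\Delta$ at sample size $n+1$. Theorem 2.4 bounds it. $\square$

**6.5. Proofs of Theorems 3.1 and 3.2.**

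PROOF OF THEOREM 3.1. We have $\mathbb E[m_b(\mathbf y\mid\mathbf x)/\eta^n(\mathbf y)]\le1$, so almost surely this ratio is eventually at most $n^2$. For a lower bound use Lemma 6.3, (6.10) and the Borel-Cantelli lemma, and let $\delta\downarrow0$. Together these give $\log m_b(\mathbf y\mid\mathbf x)=\log\eta^n(\mathbf y)+o(n)$ almost surely.

By the strong law, $-n^{-1}\log\eta^n(\mathbf y)$ converges to the conditional entropy of $Y$ given $X$. By the strong law and Stirling's formula, $-n^{-1}\log m_0(\mathbf y)$ converges to the entropy of $Y$. The difference is the mutual information. $\square$

PROOF OF THEOREM 3.2. Let $b_*$ be the largest dyadic number not exceeding $n^{-2(1-\beta/\gamma)/(2\beta+d)}$. Since $d\ge1$, it lies in $\mathcal B_n$ for large $n$. At $b_*$ we have $h\asymp n^{-1/(2\beta+d)}$, so $b_*$ is admissible. By (6.11), the exponent of Lemma 6.3 satisfies $R\le C_\Lambda n^{d/(2\beta+d)}\log^{1+\beta}n$.

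After cancelling $m_0(\mathbf y)$, the denominator of (3.1) is $\sum_b\tilde m_b$. It is at least $\tilde m_{b_*}\ge e^{-R}\eta^n(\mathbf y)$ with probability at least $1-e^{-N}$.

Take $k=\lceil2R/\log n\rceil$ and the test of Lemma 6.4. For the event $\{\Delta>CR/n\}$, sum the numerator of (3.1) over the $\mathbf y$ with $\psi=0$. Each $b$ contributes at most $n^{-k}$ from $\{K>k\}$, because of the penalty, and at most $4n^{-k}$ from $\{K\le k\}$. Hence
$$\mathbb E\,\Pi_n^*(\Delta>CR/n)\le e^{-N}+2e^{-2R}+5|\mathcal B_n|e^{-R}\to0.\qquad\square$$

**6.6. Proof of Theorem 4.1.** We use the elementary bounds $1\le c(\kappa)\asymp(1+\kappa)^{d/2}$ and $|\partial_\kappa\log\mathrm{vMF}|\le2$. Constants may depend on $s$ and $b$. Identify a classification function with its first coordinate, and put $\epsilon=n^{-s}$ and $R=n\epsilon^2$.

Place of order $\epsilon^{-d}$ disjoint conical bumps of radius and height $\epsilon$ on the sphere, and apply the Varshamov-Gilbert lemma. This gives a family $\mathcal G$ of at least $\exp(c\epsilon^{-d})$ functions that are 1-Lipschitz, satisfy $|\eta-\frac12|\le\epsilon$, and are pairwise at least $c_*\epsilon$ apart in $L^2(\lambda_1)$. The estimates below are uniform over $\eta\in\mathcal G$.

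*Evidence.* With prior probability at least $n^{-C}$, the first stick has weight at least $1-1/n$, precision at most $1/n$, and class probabilities within $1/n$ of $\frac12$. Hence $m(\mathbf x,\mathbf y)\ge n^{-C}2^{-n}$. Since $\mathbb E[2^n\eta^n(\mathbf y)]\le e^{4R}$, we have $m(\mathbf x,\mathbf y)\ge e^{-6R}\eta^n(\mathbf y)$ with probability tending to one.

As in (6.9), a set of mixing measures therefore has vanishing posterior probability if its prior mass is at most $e^{-7R}$. The same holds if it can be tested against the truth with both errors at most $e^{-cn}$.

*Entropy.* Let $k=\lceil R\rceil$, and fix a large $c_3$. Outside a set of prior mass $e^{-7R}$, the following hold:

- the first $k$ sticks have mass at least $1-n^{-c_3}$, by (6.7);
- $\sum_{j\le k}\kappa_j\le CR$, by Chernoff's inequality;
- $\int(1+\kappa)^d\,dP\le n^C$, by the moment argument in Lemma 6.4.

On this sieve the remaining sticks contribute at most $n^{-2}$ to $g_P$.

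Let $t=R^{2/(d+2)}$. At most $CR/t=Ct^{d/2}$ of the first $k$ atoms have $\kappa>t$, and we discretize their parameters as before. For $\kappa\le t$, write
$$e^{-\kappa(1-\cos\vartheta)}=E\cos(W\vartheta),$$
where $W$ is the difference of two independent Poisson$(\kappa/2)$ variables. Chernoff's inequality gives $\Pr(|W|>j)\le2e^{1-j/\sqrt t}$, and $\cos(W\vartheta)$ is a polynomial of degree $|W|$ in $\cos\vartheta$. The total contribution of these atoms to $f_P(\cdot,y)$ is thus within $n^{-2}$ of a polynomial of degree $C\sqrt t\log n$, bounded by $n^C$.

Such polynomials on $S^d$ form a space of dimension at most $C(\sqrt t\log n)^d$. The sieve therefore has a $1/n$-net $\mathcal N$ for the norm $\sup_x\sum_y|\cdot|$ with
$$\log|\mathcal N|\le CR^{d/(d+2)}\log^{d+1}n.$$
This is $o(n)$. It is also $o(\epsilon^{-d})$, because $s>1/(d+4)$.

*Conclusion.* For $f'\in\mathcal N$ with feature marginal $g'$, let $\Omega=\{g'<1/2\}$. Call $f'$ *deficient* if $\lambda_1(\Omega)>c_*^2/8$. Any $P$ approximated by a deficient $f'$ gives $\Omega$ probability at most $\lambda_1(\Omega)-c_*^2/24$. Hoeffding tests based on the number of points in $\Omega$, combined over $\mathcal N$, show that all such $P$ have vanishing posterior probability.

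Suppose that $P_1$ and $P_2$ are approximated by the same nondeficient $f'$, and that $\|p_{P_j}-\eta_j\|\le c_*\epsilon/4$ with $\eta_j\in\mathcal G$. Off $\Omega$ we have $|p_{P_1}-p_{P_2}|\le8/n$, and on $\Omega$ we have $|\eta_1-\eta_2|\le2\epsilon$. Hence
$$\|\eta_1-\eta_2\|^2\le(c_*\epsilon/2+8/n)^2+c_*^2\epsilon^2/2<c_*^2\epsilon^2,$$
so $\eta_1=\eta_2$. Since $|\mathcal N|<|\mathcal G|$, some $\eta_n\in\mathcal G$ is farther than $c_*\epsilon/4$ from every $p_P$ with a nondeficient approximant. This $\eta_n$ proves the theorem. $\square$

**6.7. Proof of Proposition 4.2.** Work with the posterior given $x_1,\dots,x_{n+1}$ and $y_1,\dots,y_n$, where $x_{n+1}\sim\lambda_1$. Let $n_0$ of the features equal $x_*$, and put $n_1=n+1-n_0$.

Put the tied points in one block and all others in singletons, and restrict to $\kappa\in[n,n+1]$. This shows that the marginal likelihood is at least $e^{-Cn}n^{dn_0/2-n_1}$. The contribution of $\kappa\le n^{3/4}$ is at most
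$$(Cn^{3d/8})^{n_0}\int\prod_{i:x_i\ne x_*}g_{P,\kappa}(x_i)\,d\Pi(P,\kappa).$$
Given which points are tied, this integral has expectation one. Since $n_1/n\to0.1$ and $dn_0/(8n)\to0.1125\,d$, the posterior probability of $\kappa>n^{3/4}$ tends to one in probability.

The argument of Lemma 6.1(c) shows that, with posterior probability $1-O(1/n)$, every observation has kernel value at least $n^{-3}$ under its own component. When $\kappa>n^{3/4}$ and $n$ is large, this forces $|x_i-\mu_{B(i)}|\le n^{-0.35}$ for all $i$.

The probability that another feature lies within $2n^{-0.35}$ of $x_{n+1}$ is $O(n^{1-0.35d})$, which tends to zero for $d\ge3$. So $n+1$ is a singleton with posterior probability tending to one. The label of a singleton has the prior predictive distribution, which is the mean of $H$. $\square$

## References

[1] C. Berenfeld, P. Rosa and J. Rousseau. Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.

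[2] A. Bhattacharya and D. Dunson. Nonparametric Bayes classification and hypothesis testing on manifolds. *J. Multivariate Anal.*, 111:1–19, 2012.

[3] A. Canale and P. De Blasi. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23:379–404, 2017.

[4] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[5] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49:3153–3180, 2021.

[6] L.A. Hannah, D.M. Blei and W.B. Powell. Dirichlet process mixtures of generalized linear models. *J. Mach. Learn. Res.*, 12:1923–1953, 2011.

[7] B.J.K. Kleijn and A.W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34:837–877, 2006.

[8] B. Kulis and M.I. Jordan. Revisiting k-means: new algorithms via Bayesian nonparametrics. *Proc. ICML*, 2012.

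[9] A.Y. Lo. On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.*, 12:351–357, 1984.

[10] J.W. Miller and M.T. Harrison. Inconsistency of Pitman-Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, 15:3333–3370, 2014.

[11] P. Müller, A. Erkanli and M. West. Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, 83:67–79, 1996.

[12] A. Norets and J. Pelenis. Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484.

[13] B. Shahbaba and R. Neal. Nonlinear models using Dirichlet process mixtures. *J. Mach. Learn. Res.*, 10:1829–1850, 2009.

[14] W. Shen, S.T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640, 2013.

[15] C.J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

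[16] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[17] T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

[18] S. Wade, D.B. Dunson, S. Petrone and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. *J. Mach. Learn. Res.*, 15:1041–1071, 2014.

[19] W.H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362, 1995.

[20] Yuhong Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inform. Theory*, 45:2271–2284, 1999.

[21] Yun Yang and D.B. Dunson. Bayesian manifold regression. *Ann. Statist.*, 44:876–905, 2016.
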